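# A DIMENSION-FREE ORACLE INEQUALITY FOR A MINIMAX ESTIMATOR OF A NORMAL MEAN VECTOR WHEN THE COVARIANCE MATRIX IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

Suppose that $X\sim N_p(\theta,\Sigma)$, with $\theta$ and the positive definite matrix $\Sigma$ both unknown, and that an independent Wishart matrix with $n$ degrees of freedom and parameter $\Sigma$ is available. Let $Q$ be a known positive definite matrix. For all $p\ge3$ and $n\ge3$ we construct an estimator $\delta^*$ that dominates $X$ under the loss $(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma)$ and satisfies, for all $\theta$ and $\Sigma$,

$$E(\delta^*-\theta)'Q(\delta^*-\theta)\le\frac{\theta'Q\theta\,\operatorname{tr}(Q\Sigma)}{\theta'Q\theta+\operatorname{tr}(Q\Sigma)}+100\,\lambda_{\max}(Q\Sigma).$$

The first term is the risk of the best multiple of $X$. The order of the second cannot be reduced uniformly in $\Sigma$, even if $\Sigma$ is known. The estimator belongs to a minimax class indexed by the shrinkage functions of Gleser (1979). For this class, the largest range of the shrinkage constant that is valid in all dimensions is found exactly.

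**1. Introduction.** Let $X$ be $N_p(\theta,\Sigma)$ and let $W=ZZ'$, where the $n$ columns of $Z$ are $N_p(0,\Sigma)$ and are independent of each other and of $X$. Only $X$ and $W$ are observed. The mean $\theta$ and the positive definite matrix $\Sigma$ are unknown, and $n$ may be smaller than $p$. For a known positive definite $Q$, the loss is

$$L(\delta;\theta,\Sigma)=(\delta-\theta)'Q(\delta-\theta)/\operatorname{tr}(Q\Sigma).\tag{1.1}$$

Denote the characteristic roots of $Q\Sigma$ by $\sigma_1\ge\dots\ge\sigma_p$, and write

$$T=\sum_{j\ge1}\sigma_j,\qquad \tau=\sum_{j\ge3}\sigma_j,\qquad b=\theta'Q\theta,\qquad R(\delta)=E(\delta-\theta)'Q(\delta-\theta).$$

The risk of $\delta$ is $R(\delta)/T$. The usual estimator $X$ is minimax and has $R(X)=T$.

Berger, Bock, Brown, Casella and Gleser (1977) gave the first explicit improvements on $X$ in this problem. Gleser (1979) enlarged their class to

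$$\left[I-k\,h(X'W^{-1}X)\,\lambda_{\min}(QW/n^*)\,Q^{-1}W^{-1}\right]X,\qquad n^*=n-p-1,\tag{1.2}$$

where the nonnegative function $h$ on $(0,\infty)$ satisfies

(i) $th(t)$ is nondecreasing; (ii) $\sup_t th(t)=1$; (iii) $h(t)$ is nonincreasing.

He proved that (1.2) dominates $X$ for $0<k\le k_{n,p}$. The constant $k_{n,p}$ was evaluated by simulation, and the interval may be empty unless $n$ exceeds $p$ by some margin. Berger and Haff (1983) and Gleser (1986) obtained analytic minimaxity results, still for nonsingular $W$. Chételat and Wells (2012) allowed $p>n$, but under the invariant loss, in which $\Sigma^{-1}$ replaces $Q$.

Domination alone says little about the size of the improvement. The improvement given by (1.2), for example, disappears as the single root $\sigma_p$ tends to zero (Section 5). A natural benchmark is the risk of the best constant multiple of $X$,

$$\min_w R(wX)=bT/(b+T).\tag{1.3}$$

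When $Q\Sigma=\sigma_1I$ is known, the James–Stein estimator is minimax and comes within $2\sigma_1$ of (1.3); see Donoho and Johnstone (1995). For unknown $\Sigma$, Wang, Tong, Cao and Miao (2014) and Blanchard, Fermanian and Marienwald (2024) approach such a benchmark as the dimension, or the effective dimension $T/\sigma_1$, grows. Their results do not give domination of $X$ for every $\Sigma$. We show that exact domination and an oracle inequality can be had together, and that three degrees of freedom suffice in every dimension $p\ge3$. We know of no earlier estimator with both properties for unrestricted $\Sigma$.

We define the estimators for $Q=I$. For general $Q$, a rule $\delta$ is to be read as $Q^{-1/2}\delta(Q^{1/2}X,Q^{1/2}WQ^{1/2})$.

Fix $m$ with $3\le m\le\min(n,p)$. For a nonnegative definite $p\times p$ matrix $V$ of rank $m$, with Moore–Penrose inverse $V^+$, put

$$P=VV^+,\qquad s=\operatorname{tr}V^+,\qquad \Omega=V^+/s,\qquad z=(I-P)X,$$

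$$t=s\,z'z+27X'V^+X,\qquad u=\frac{27X'V^+X}{t},\qquad \mu=\frac{X'\Omega^2X}{X'\Omega X},\qquad \eta=-\frac{th'(t)}{h(t)}.$$

Conditions (i)–(iii) make $h$ positive and locally Lipschitz, with $0\le\eta\le1$. We set $\eta=0$ where $h'$ does not exist. For $c>0$ let

$$g(X,V)=c\,h(t)\Big\{\big[1+2\eta u(\tfrac1{27}-\mu)\big]z+(2\eta u-1)\Omega X+\big[2+2\eta(1-u)\big]\Omega^2X\Big\}.\tag{1.4}$$

Finally, let $\Gamma$ be uniformly distributed over the $n\times m$ matrices with orthonormal columns, and define

$$\delta_{m,c,h}(X,W)=X-E^{\Gamma}\,g(X,Z\Gamma\Gamma'Z').\tag{1.5}$$

Any two $p\times n$ solutions of $ZZ'=W$ differ by an orthogonal factor on the right, so (1.5) depends only on $X$ and $W$. If $m=n$, it is simply $X-g(X,W)$.

THEOREM 1.1. *Let $3\le m\le\min(n,p)$, and let $h$ satisfy (i)–(iii). If $0<c\le2m$, then $R(\delta_{m,c,h})<T$ for all $\theta$ and $\Sigma$, so that $\delta_{m,c,h}$ is minimax. If $c>2m$, and $m,n,c,h$ are held fixed, then $\delta_{m,c,h}$ fails to be minimax for all sufficiently large $p$.*

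Our main result concerns the member $\delta^*$ of this class with $m=c=3$ and $h(t)=1/t$.

THEOREM 1.2. *Let $n\ge3$ and $p\ge3$. For all $\theta$ and $\Sigma$, the minimax estimator $\delta^*$ satisfies both*

$$R(\delta^*)\le\frac{bT}{b+T}+100\,\sigma_1\tag{1.6}$$

*and*

$$R(\delta^*)\le T-\frac{\tau^2}{270\,(b+\tau)}.\tag{1.7}$$

By (1.6), the risk under (1.1) exceeds that of the best multiple of $X$ by at most $100\sigma_1/T$. Inequality (1.7) covers the matrices for which $T/\sigma_1$ is small. At $\theta=0$, for instance, $\delta^*$ always removes a fixed fraction of the variance lying outside the first two principal components.

THEOREM 1.3. *For every $\Sigma$ and every estimator $\delta$, even one depending on $\Sigma$,*

$$\sup_\theta\Big\{R(\delta)-\frac{bT}{b+T}\Big\}\ge\frac1{12T}\sum_j\sigma_j^2 .$$

The right side equals $\sigma_1/12$ when $Q\Sigma=\sigma_1I$. It tends to the same value when any number of the roots equal $\sigma_1$ and the others tend to zero. Thus the remainder in (1.6) has the best possible order among bounds expressed through $T$ and $\sigma_1$.

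For large $n$ there is also a rule that needs no averaging. Again take $Q=I$. Let $\ell$ be the largest root of $W$ and $v$ a corresponding unit vector. Put $d=(\operatorname{tr}W-2\ell)_+$ and $q=d/(d+6\ell/n)$, and define

$$\delta^\circ=X-\frac{CX}{X'X},\qquad C=\frac{q^2}{n^2}\Big\{nd\,I+2(3-2q)(W-2\ell vv')-4d(1-q)vv'\Big\}.\tag{1.8}$$

THEOREM 1.4. *Let $n\ge3$ and $p\ge3$. For all $\theta$ and $\Sigma$, we have $R(\delta^\circ)<T$ and*

$$R(\delta^\circ)\le T-\frac{(T-2\sigma_1-5T/\sqrt n)_+^2}{b+T}.\tag{1.9}$$

Without the term $5T/\sqrt n$, this is the bound that Stein's identity gives for the rule $X-(T-2\sigma_1)_+X/X'X$, which requires knowledge of $\Sigma$; compare Bock (1975).

**2. Proof of Theorem 1.1.** In all proofs we may take $Q=I$. We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix.

The idea of generating an estimator from a "seed" function, so that its risk can be estimated without bias, is due to Gleser (1986). We need a version that allows singular Wishart matrices.

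Let $Y=(Y_1,\dots,Y_m)$ have independent $N_p(0,\Sigma)$ columns, independent of $X$. For a function $f(X,Y)$ with values in $\mathbb R^m$, put

$$g_f=\sum_i\nabla_{Y_i}f_i,\qquad J_f=\sum_iY_i'\nabla_Xf_i,\qquad D_f=2J_f-|g_f|^2 .$$

LEMMA 2.1. *If $f$ is Lipschitz on bounded sets and $D_f\ge0$ almost everywhere, then*

$$E|X-g_f-\theta|^2\le T-ED_f.\tag{2.1}$$

*The inequality also holds for any $f$ such that $(g_f,D_f)$ is the almost everywhere limit of the corresponding pairs for a sequence of functions of this kind.*

PROOF. Let $\xi=X-\theta$, and let $I_r$ be the indicator of the event $|\xi|^2+|Y|^2\le r$. The rotation

$$(\xi,Y_i)\mapsto(\xi\cos\alpha+Y_i\sin\alpha,\;-\xi\sin\alpha+Y_i\cos\alpha)$$

preserves both $I_r$ and the distribution of $(\xi,Y)$. The expectation of $I_rf_i$, evaluated at the rotated point, is therefore constant in $\alpha$.

The function $f_i$ is differentiable almost everywhere, and its difference quotients are bounded where $I_r=1$. Differentiating at $\alpha=0$ gives

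$$E[I_r(Y_i'\nabla_Xf_i-\xi'\nabla_{Y_i}f_i)]=0.$$

Summing over $i$, we get $E[I_r\xi'g_f]=E[I_rJ_f]$, and hence

$$E[I_r|\xi-g_f|^2]+E[I_rD_f]=E[I_r|\xi|^2].$$

Let $r\to\infty$ and use monotone convergence. The last assertion follows from Fatou's lemma. □

For each fixed $\Gamma$, the matrix $Z\Gamma$ is distributed as $Y$. Jensen's inequality gives

$$R(\delta_{m,c,h})\le E|X-g(X,YY')-\theta|^2.\tag{2.2}$$

This use of an average over the orthogonal group parallels that of Takemura (1984) in covariance estimation.

Take $V=YY'$, $G=Y'Y$ and $a=G^{-1}Y'X$. Then $X=Ya+z$, $V^+=YG^{-2}Y'$ and $s=\operatorname{tr}G^{-1}$. Moreover,

$$|a|^2=X'V^+X,\qquad YG^{-1}a=s\Omega X,\qquad YG^{-2}a=s^2\Omega^2X,\qquad a'G^{-1}a=s\mu|a|^2 .$$

In particular $27|a|^2=ut$ and $s|z|^2=(1-u)t$. Our seed is

$$f=c\,s^{-1}h(t)\,a.\tag{2.3}$$

We first show that $g_f$ is (1.4). Differentiation gives

$$\begin{aligned}da&=G^{-1}Y'(dX-dY\,a)+G^{-1}(dY)'z,\\ d|z|^2&=2z'(dX-dY\,a),\\ ds&=-2\operatorname{tr}(G^{-2}Y'dY).\end{aligned}\tag{2.4}$$

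For a scalar function $F$, write $\mathcal LF=\sum_ia_i\nabla_{Y_i}F$. From (2.4),

$$\sum_i\nabla_{Y_i}a_i=s(z-\Omega X),\qquad \mathcal Ls=-2s^2\Omega^2X,$$

$$\mathcal L|z|^2=-2|a|^2z,\qquad \mathcal L|a|^2=2s|a|^2(\mu z-\Omega X).$$

Since $t=s|z|^2+27|a|^2$, it follows that

$$\mathcal Lt=-2st\big[(1-u)\Omega^2X+u(\tfrac1{27}-\mu)z+u\Omega X\big].$$

Substituting these expressions in

$$g_f=\frac{c\,h(t)}{s}\Big[\sum_i\nabla_{Y_i}a_i-\frac{\mathcal Ls}{s}-\eta\frac{\mathcal Lt}{t}\Big]$$

yields (1.4) almost everywhere.

Next, adding a multiple of $Y_i$ to $X$ changes only the $i$th coordinate of $a$ and leaves $z$ fixed. Therefore

$$J_f=\frac cs\big[mh(t)+54|a|^2h'(t)\big]=\frac{c\,h(t)}{s}(m-2\eta u).\tag{2.5}$$

To bound $|g_f|^2$, note that $z$ is orthogonal to the range of $\Omega$ and that the roots of $\Omega$ lie in $[0,1]$. The linear function

$$w\mapsto(2\eta u-1)+[2+2\eta(1-u)]w$$

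has a value in $[-1,1]$ at $w=0$ and the value $1+2\eta\le3$ at $w=1$. Thus the sum of the last two terms inside the braces in (1.4) has squared norm at most $9|\Omega X|^2=\mu ut/(3s)$. Consequently

$$|g_f|^2\le c^2h^2(t)\,\frac ts\,\psi(\mu),\qquad \psi(\mu)=(1-u)\big[1+2\eta u(\tfrac1{27}-\mu)\big]^2+\frac{\mu u}3 .$$

For fixed $u$ and $\eta$, the function $\psi$ is convex. At $\mu=1$ the square is at most one, so $\psi(1)\le1-2u/3$. At $\mu=0$,

$$\psi(0)\le1-u+\tfrac{4u}{27}\big(1+\tfrac u{27}\big)(1-u)\le1-u+\tfrac{4u}{27}.$$

Almost surely $u>0$. Also $\mu<1$, because $\Omega$ has $m$ positive roots with sum one. Hence $\psi(\mu)<1-2u/3$ almost surely.

Since $m\ge3$, we have $m-2\eta u\ge m(1-2u/3)$. Using (2.5) and $th(t)\le1$, we conclude that, almost surely,

$$D_f>\frac{c\,h(t)}{s}\,(2m-c)\Big(1-\frac{2u}3\Big).\tag{2.6}$$

For $0<c\le2m$ the right side is nonnegative.

It remains to check that Lemma 2.1 applies. Replace $h$ by $h_\varepsilon(t)=h(\max(t,\varepsilon))$, which is bounded and Lipschitz and again satisfies (i)–(iii). Set $f=0$ where $\det G=0$. Below, $K$ denotes constants that do not depend on $(X,Y)$.

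Where $\det G\ne0$, the operator norms of $G^{-1}$ and $YG^{-1}$ are at most $s$ and $s^{1/2}$. Also $|a|\le t^{1/2}$ and $|z|\le(t/s)^{1/2}$. By (2.4), in any direction of unit length,

$$|da|\le Ks^{1/2}(1+t^{1/2}),\qquad|ds|\le Ks^{3/2},\qquad|dt|\le K(st)^{1/2}(1+t^{1/2}).$$

Now $|h_\varepsilon'(t)|\le h_\varepsilon(t)/t$, and $h_\varepsilon(t)(1+t^{1/2})$ is bounded. It follows that

$$|df|\le Ks^{-1/2}\le K|Y|,\qquad |f|\le K/s .$$

The second bound shows that $f$ is continuous where $\det G=0$. A line segment either lies in that set or meets it in finitely many points, so the first bound shows that $f$ is Lipschitz on bounded sets.

As $\varepsilon\to0$, the pairs $(g_f,D_f)$ converge almost everywhere to the pair for $h$. Lemma 2.1 and (2.2) now give

$$R(\delta_{m,c,h})\le T-ED_f<T.\tag{2.7}$$

Suppose finally that $c>2m$. By (i) and (ii), we can choose $\gamma>0$ so large that $\kappa=c\,h(m(1+\gamma))$ satisfies $\kappa(1+\gamma)>2$. Take $\Sigma=I/p$ and $|\theta|^2=\gamma$, so that $T=1$, and let $p\to\infty$. In probability,

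$$Z'Z\to I_n,\qquad Z'X\to0,\qquad |X|^2\to1+\gamma.$$

Uniformly in $\Gamma$, therefore, $s\to m$, $a\to0$, $t\to m(1+\gamma)$ and $u\to0$. By (1.4), $|\delta_{m,c,h}-(1-\kappa)X|\to0$ in probability. The loss then converges in probability to

$$(1-\kappa)^2+\kappa^2\gamma=1+\kappa[\kappa(1+\gamma)-2]>1.$$

By Fatou's lemma the risk exceeds one for all large $p$. This proves Theorem 1.1. □

**3. Proof of Theorem 1.2.** Now $m=c=3$ and $h(t)=1/t$. We choose coordinates in which $\Sigma$ is diagonal.

For $0\le u\le1$ we have $(1-2u/3)(1+2u)\ge1$. Also $t(1+2u)=s|z|^2+81|a|^2$. Hence (2.6) and (2.7) give

$$T-R(\delta^*)\ge E\,\frac{(3/s)^2}{X'BX},\qquad B=I-P+81\,\Omega.\tag{3.1}$$

The statistic $3/s$ is the harmonic mean of the three roots of $G$. The following lemma shows that it is not much smaller than $T$ on average.

LEMMA 3.1. *If $T>4\sigma_1$, then $Es\le3/(T-4\sigma_1)$.*

PROOF. The reciprocal of $(G^{-1})_{11}$ is $|\zeta|^2$, where $\zeta$ is the component of $Y_1$ orthogonal to $Y_2$ and $Y_3$. Given $Y_2$ and $Y_3$, the vector $\zeta$ is $N(0,S)$, where $\operatorname{tr}S\ge T-2\sigma_1$ and all roots of $S$ are at most $\sigma_1$. Conditional integration by parts gives, for $\varepsilon>0$,

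$$1\ge E\frac{|\zeta|^2}{|\zeta|^2+\varepsilon}=E\Big[\frac{\operatorname{tr}S}{|\zeta|^2+\varepsilon}-\frac{2\zeta'S\zeta}{(|\zeta|^2+\varepsilon)^2}\Big]\ge(T-4\sigma_1)\,E\frac1{|\zeta|^2+\varepsilon}.$$

Let $\varepsilon\to0$ and add the three diagonal elements of $G^{-1}$. □

We first prove (1.6). If $T\le100\sigma_1$, it follows from $R(\delta^*)<T$. We therefore assume $T>100\sigma_1$ and, since $\delta^*$ is scale equivariant, take $\sigma_1=1$.

Let $y_j'$ be the $j$th row of $Y$, and let $G_j=G-y_jy_j'$. The vector $y_j$ is $N_3(0,\sigma_jI)$ and is independent of $G_j$. We have

$$P_{jj}=y_j'G^{-1}y_j\le y_j'G_j^{-1}y_j.$$

Lemma 3.1, applied with the $j$th coordinate deleted, gives

$$EP_{jj}\le\frac{3}{T-5}.$$

Changing the sign of a row of $Y$ shows that $EP$ is diagonal. In the ordering of nonnegative definite matrices, $\Omega\le P$. Thus $B\le I+80\Omega$ and $E\Omega\le3(T-5)^{-1}I$. In addition, $\operatorname{tr}(\Sigma\Omega)\le\operatorname{tr}\Omega=1$.

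Put $\gamma=b/T$. Since $X$ and $Y$ are independent and $T>100$,

$$E\,X'BX\le b+T+\frac{240\,b}{T-5}+80\le b+T+253\gamma+80 .$$

By Lemma 3.1 and Jensen's inequality, $E(3/s)\ge T-4$. Applying the Cauchy–Schwarz inequality to (3.1), we obtain

$$T-R(\delta^*)\ge\frac{(T-4)^2}{b+T+253\gamma+80}\ge\frac{T^2}{b+T}-\frac8{1+\gamma}-\frac{253\gamma+80}{(1+\gamma)^2}.$$

The two subtracted terms have sum $(261\gamma+88)/(1+\gamma)^2$. This is less than $100$, because $100\gamma^2-61\gamma+12$ has negative discriminant. Since $T-T^2/(b+T)=bT/(b+T)$, inequality (1.6) follows.

For (1.7) we weight by Gram determinants, as in the volume sampling argument of Deshpande, Rademacher, Vempala and Wang (2006). Let $e_2$ and $e_3$ be the second and third elementary symmetric functions of $\sigma_1,\dots,\sigma_p$, and put $\rho=3e_3/e_2$. Let $A=\det G$, and let $F=sA$, which is the sum of the $2\times2$ principal minors of $G$. By (3.1) and the Cauchy–Schwarz inequality,

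$$T-R(\delta^*)\ge\frac{9\,[E(AF^{-1/2})]^2}{E(F\,X'BX)}.\tag{3.2}$$

Consider first the denominator. Replacing $Y_i$ by $X=Ya+z$ changes the Gram determinant of $Y_1,Y_2,Y_3$ to $a_i^2A+|z|^2M_i$, where $M_i$ is the Gram determinant of the other two columns. These three determinants have sum

$$A|a|^2+F|z|^2=F\,X'(I-P+\Omega)X.$$

By the Cauchy–Binet formula, $EA=6e_3$ and $EM_i=2e_2$. Each of the three determinants is a quadratic form in $X$, bounded by $|X|^2M_i$. Separating the contributions of $\theta$ and $X-\theta$ shows that its expectation is at most $2be_2+6e_3$. Since $B\le81(I-P+\Omega)$,

$$E(F\,X'BX)\le486\,e_2(b+\rho).\tag{3.3}$$

For the numerator, write $y_j=\sigma_j^{1/2}\zeta_j$, with the $\zeta_j$ independent and $N_3(0,I)$. For a set $S$ of indices, let $\Delta_S$ be the Gram determinant of $(\zeta_j)_{j\in S}$, and let $\sigma_S=\prod_{j\in S}\sigma_j$. Then

$$A=\sum_{|S|=3}\sigma_S\Delta_S,\qquad F=\sum_{|U|=2}\sigma_U\Delta_U .$$

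Gram–Schmidt orthogonalization represents $\Delta_S$ as a product $\chi_3^2\chi_2^2\chi_1^2$ of independent variables, and $\Delta_U$ as a product $\chi_3^2\chi_2^2$. Orthogonalizing the common vectors first, we find that $E(\Delta_S\Delta_U)$ equals $120$, $60$ or $36$ according as $|S\cap U|$ is $2$, $1$ or $0$. Therefore $E(AF)\le120e_2e_3$, and Hölder's inequality gives

$$[E(AF^{-1/2})]^2\ge\frac{(EA)^3}{E(AF)}\ge\frac{9e_3^2}{5e_2}.\tag{3.4}$$

Together, (3.2)–(3.4) show that $T-R(\delta^*)\ge\rho^2/[270(b+\rho)]$. Finally,

$$3e_3=\sum_{|U|=2}\sigma_U\Big(T-\sum_{j\in U}\sigma_j\Big)\ge e_2\tau,$$

so that $\rho\ge\tau$. Since $x^2/(b+x)$ increases with $x>0$, (1.7) follows. □

**4. Proofs of Theorems 1.3 and 1.4.** For Theorem 1.3, fix $\Sigma$ and give $\theta$ the prior distribution $N_p(0,\Sigma)$. The Bayes rule is $X/2$, so the prior average of $R(\delta)$ is at least $T/2$.

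The variable $H=b-T$ has mean zero and variance $\nu=2\sum_j\sigma_j^2$, and $EH^3=8\sum_j\sigma_j^3\le4T\nu$. With $w=1-H/(6T)$, we have $Ew=1$ and

$$E[w^2(b+T)]=2T-\frac{\nu}{3T}+\frac{2T\nu+EH^3}{36T^2}\le2T-\frac{\nu}{6T}.$$

By the Cauchy–Schwarz inequality,

$$E\frac1{b+T}\ge\Big(2T-\frac\nu{6T}\Big)^{-1}\ge\frac1{2T}+\frac{\nu}{24T^3}.$$

The prior average of $bT/(b+T)=T-T^2/(b+T)$ is thus at most $T/2-\nu/(24T)$. Subtracting this from the bound for $R(\delta)$ proves Theorem 1.3. □

For Theorem 1.4 we apply Lemma 2.1 with $m=n$, $Y=Z$ and

$$f=\frac{\phi\,Z'X}{n^2N},\qquad \phi=dq^2=\frac{d^3}{(d+6\ell/n)^2},\qquad N=\max(|X|^2,\varepsilon).$$

As a function of $(d,\ell)$, $\phi$ has the bounded partial derivatives $\phi_d=q^2(3-2q)$ and $\phi_\ell=-12q^3/n$. Hence $f$ is Lipschitz on bounded sets. Note that $\ell\phi_\ell=-2dq^2(1-q)$.

Almost everywhere $\ell$ is a simple root, and then $\nabla_Z\ell=2vv'Z$. Also $\nabla_Z\operatorname{tr}W=2Z$. It follows that

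$$g_f=\frac{[\,n\phi I+2\phi_d(W-2\ell vv')+2\ell\phi_\ell\,vv'\,]X}{n^2N}=\frac{CX}{N}.$$

Differentiating in $X$, and using $X'WX\le\ell|X|^2$, gives

$$J_f\ge\frac{\phi\,(\operatorname{tr}W-2\ell)}{n^2N}=\frac{(dq/n)^2}{N}.$$

We claim that every root of $C$ has absolute value at most $dq/n$. If $d=0$, then $C=0$. Otherwise $\ell=nd(1-q)/(6q)$, and the roots of $W-2\ell vv'$ lie in $[-\ell,\ell]$. The roots of $C$, divided by $dq/n$, are then at most

$$q+(1-q)(1-2q/3)\le1.$$

Since $n\ge3$, they are at least

$$q-(1-q)(1-2q/3)-4q(1-q)/n\ge-(1-q)(1+2q/3)\ge-1.$$

This proves the claim, and so $D_f\ge(dq/n)^2/N$.

Let $\varepsilon\to0$ in Lemma 2.1. The independence of $X$ and $W$ and Jensen's inequality give

$$T-R(\delta^\circ)\ge\frac{[E(dq/n)]^2}{b+T}.\tag{4.1}$$

The right side is positive, because $d>0$ with positive probability when $\min(n,p)\ge3$.

Inequality (1.9) now holds trivially for $n<25$. For $n\ge25$, use $dq\ge\operatorname{tr}W-(2+6/n)\ell$. Since $E|W/n-\Sigma|^2=(T^2+\sum_j\sigma_j^2)/n$, we have $E\ell/n\le\sigma_1+T\sqrt{2/n}$. Therefore

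$$E(dq/n)\ge T-2\sigma_1-T\Big[\frac6n+\Big(2+\frac6n\Big)\sqrt{\frac2n}\,\Big]\ge T-2\sigma_1-\frac{5T}{\sqrt n}.$$

Substitution in (4.1) proves Theorem 1.4. □

**5. Remarks.** The class (1.5) uses the same functions $h$ as (1.2), but the estimators are different, and we make no claim about the value of $k_{n,p}$. A change of form is needed to obtain Theorem 1.2.

To see this, take $Q=I$, write (1.2) as $X-g_0$, and let $\widetilde W=\Sigma^{-1/2}W\Sigma^{-1/2}$. Then

$$|g_0|^2\le\Big(\frac k{n^*}\Big)^2\frac{\lambda_{\min}(W)}{X'W^{-1}X}\le\Big(\frac k{n^*}\Big)^2\frac{\sigma_p(\operatorname{tr}\widetilde W)^2}{X'\Sigma^{-1}X}.$$

Since $E(X'\Sigma^{-1}X)^{-1}\le1/(p-2)$, we have $E|g_0|^2\le K\sigma_p$, where $K$ depends only on $k$, $n$ and $p$. Hence

$$T-R(X-g_0)\le2E(X-\theta)'g_0\le2(KT\sigma_p)^{1/2}.$$

For $\Sigma=\operatorname{diag}(1,\dots,1,\varepsilon)$, the improvement given by any rule (1.2) thus tends to zero with $\varepsilon$, uniformly in $\theta$. For the same matrices, $R(\delta^*)\le100$ at $\theta=0$, while $R(X)>p-1$.

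The proof of domination in Theorem 1.1 used normality only through rotations of the columns of $(X-\theta,Z)$. Strict domination for $0<c\le2m$ therefore persists whenever this matrix has a density, finite second moments, and a distribution invariant under right multiplication by orthogonal matrices. Fourdrinier, Strawderman and Wells (2003) give robustness results of this type for elliptical distributions under the invariant loss.

The average in (1.5) serves only to make the rule a function of $(X,W)$. If a sample of size $n+1$ is at hand, orthonormal contrasts supply $Z$. The upper bounds in Theorems 1.1 and 1.2 then hold for any fixed $\Gamma$, and for any finite average over choices of $\Gamma$. In particular, four observations are enough for (1.6) and (1.7).

The constants $100$ and $270$ are not claimed to be sharp, and (1.6) adds to minimaxity only when $T/\sigma_1>100$. For large $n$, Theorem 1.4 gives the alternative remainder $4\sigma_1+10T/\sqrt n$. The best constant in (1.6) among minimax estimators remains to be determined, and we do not assert that any of the rules given here is admissible.

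REFERENCES

[1] BERGER, J., BOCK, M. E., BROWN, L. D., CASELLA, G. and GLESER, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **5** 763–771.

[2] BERGER, J. and HAFF, L. R. (1983). A class of minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Statist. Decisions* **1** 105–129.

[3] BLANCHARD, G., FERMANIAN, J.-B. and MARIENWALD, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[4] BOCK, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **3** 209–218.

[5] CHÉTELAT, D. and WELLS, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.* **40** 3137–3160.

[6] DESHPANDE, A., RADEMACHER, L., VEMPALA, S. and WANG, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.* **2** 225–247.

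[7] DONOHO, D. L. and JOHNSTONE, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90** 1200–1224.

[8] FOURDRINIER, D., STRAWDERMAN, W. E. and WELLS, M. T. (2003). Robust shrinkage estimation for elliptically symmetric distributions with unknown covariance matrix. *J. Multivariate Anal.* **85** 24–39.

[9] GLESER, L. J. (1979). Minimax estimation of a normal mean vector when the covariance matrix is unknown. *Ann. Statist.* **7** 838–846.

[10] GLESER, L. J. (1986). Minimax estimators of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **14** 1625–1633.

[11] TAKEMURA, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. *Tsukuba J. Math.* **8** 367–376.

[12] WANG, C., TONG, T., CAO, L. and MIAO, B. (2014). Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. *J. Multivariate Anal.* **125** 222–232.
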